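# The `windowEM` algorithm as approximate penalised likelihood estimation of a mixing distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The `windowEM` algorithm visits $B$ blocks of $n$ observations in a fixed circular order and averages the last $w$ EM updates. We determine what it optimises when it estimates a mixing distribution. We assume that the ratios of the component densities are bounded and lie close to a finite-dimensional space. We also assume that $n$ and $B$ exceed a fixed power of the bound, the dimension, $w$ and $\log n$. Then, for any data set split at random, with high probability the long-run average of the estimates maximises
$$\ell(\theta)+B\log\det\big(I-K_\theta/(w+1)\big)$$
up to an error of smaller order than $B/w$. Here $\ell$ is the log-likelihood, and the eigenvalues of $K_\theta$ are the squared canonical correlations between an observation and its latent label. We also find the covariance of the population of estimates. Neither contraction nor identifiability is assumed. In Cauchy and Gaussian location-scale examples, the penalty makes `windowEM` consistent for mixing distributions that maximum likelihood misses at every sample size.

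**Keywords:** EM algorithm, Mixture model, Implicit regularisation, Missing information

**MSC Classification:** 62G05, 62L20

## 1 Introduction

This paper asks what the `windowEM` algorithm optimises. The algorithm was introduced in [19] to estimate site frequency spectra, which are mixing distributions. Each of its steps is an EM step [7] on one block of the data, started from the average of the previous $w$ results.

Wiuf and Rasmussen [21] proved convergence when the updates are contractive. They observed that the algorithm need not increase the likelihood, and made two suggestions: that it might prevent over-fitting, and that the population of block estimates might say more about the parameter than a single estimate. For mixing distributions the contraction hypothesis fails, since every point mass is fixed by every update.

We address both suggestions for mixtures with bounded likelihood ratios and small effective dimension, when the block size $n$ and the number of blocks $B$ are large (Theorem 1).

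- The centre of the population approximately maximises a penalised log-likelihood. The penalty is about $B/w$ times an effective number of parameters. Thus, the number of windows in the data plays the part of the multiplier in an information criterion.
- The spread of the population has a closed form. In a regular finite mixture, the covariance is asymptotically $(wI_{\rm com}+I_{\rm mis})^{-1}/n$, where $I_{\rm com}$ and $I_{\rm mis}$ are the complete and the missing information.

The theorem applies to a fixed data set that is reused indefinitely in the same order. The penalty does more than break ties between maximum likelihood estimates. If the components have free locations and scales in a rectangle, every maximum likelihood estimate lies on the boundary of the rectangle. In contrast, `windowEM` recovers any two-component Cauchy mixture and any Cauchy scale mixture in the interior (Theorem 2). It also recovers a single Gaussian when the range of variances is narrow (Theorem 3).

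For $w=B$ the algorithm is incremental EM [11, 17], and for $w=1$ it is a form of ordered subsets EM [10]. Incremental EM and online EM with decaying weights [4] target the unpenalised likelihood. EM may be regularised by stopping early [16], whereas the effect found here persists for all time. Cyclic algorithms need not have an exact objective function: the cycles of periodic projections have none [1].

The mechanism is that fluctuations lower logarithmic growth rates, as in the stochastic replicator equation [9]. The closest results concern gradient descent with label noise [2, 6, 12, 18]. Damian, Ma and Lee [6] obtain a log-determinant regulariser of the same form as ours with $w=1$. They show that an approximate stationary point is visited, starting near a minimiser. Pillaud-Vivien, Reygner and Flammarion [18] show that a diffusion model solves a weighted Lasso. These works use fresh noise at each step, while the modified loss in [20] describes one epoch with a small step, averaged over orderings.

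In `windowEM` the steps are full EM steps, and after one epoch the estimate depends on every block still to come. We therefore use probability only to bound some empirical moments of the blocks. The rest of the proof is deterministic and global. It combines an entropy inequality of Csiszár and Tusnády [5] with Fourier analysis of the window.

The results concern long-run averages and typical iterates. We do not prove convergence to a cycle, we do not treat EM updates that move the components, and the exponents are not optimised.

## 2 The `windowEM` algorithm for mixtures

### 2.1 The setting

Let $Z$ be a compact metric space of labels, and let the components $p_z$, $z\in Z$, be positive measurable functions on a sample space $\mathcal X$. Let $\Theta$ be the set of probability measures on $Z$, and put $p_\theta=\int p_z\,\theta(dz)$. Integrals are written $Pg$ and $\theta(g)$.

There are $B$ blocks of $n\ge3$ observations. We allow two sampling schemes.

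**(S1)** $B<\infty$, and a fixed data set of size $nB$ is split uniformly at random. Here $P$ denotes the empirical distribution of the data set.

**(S2)** $B\le\infty$, and the observations are independent with an arbitrary distribution $P$.

Fix $z_0\in Z$. We assume that $z\mapsto p_z/p_{z_0}$ is continuous in the supremum norm. We also assume that there are $L\ge2$, $d\ge1$ and measurable maps $\alpha\colon Z\to[-L,L]^d$ and $\gamma\colon\mathcal X\to[-L,L]^d$ such that, for all $z,z',x$,
$$p_z(x)\le L\,p_{z'}(x),\qquad \Big|\frac{p_z(x)}{p_{z_0}(x)}-\alpha(z)^\top\gamma(x)\Big|\le n^{-2}.\tag{1}$$
For finite $Z$ one may take $d=|Z|$. In the examples below, $Z$ is a continuum and $d$ is of order $\log n$.

### 2.2 The algorithm

Let $P_t$ be the empirical distribution of the block used at step $t$, so that $P_{t+B}=P_t$ when $B<\infty$. Fix $\pi\in\Theta$ with full support. Start from any $\psi_{1-w},\dots,\psi_0\in\Theta$ whose densities with respect to $\pi$ lie in $[1/L,L]$. This covers the initialisation in [21] with all seeds equal to $\pi$. For $t\geq 1$, put
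$$\theta_{t-1}=\frac1w\sum_{j=1}^{w}\psi_{t-j},\qquad \psi_t(dz)=P_t\Big[\frac{p_z}{p_{\theta_{t-1}}}\Big]\,\theta_{t-1}(dz).\tag{2}$$
The combined estimate is $\bar\theta_T=T^{-1}\sum_{t=0}^{T-1}\theta_t$.

The seed enters our bounds only through
$$\Lambda=\log\frac{L}{\inf_z\pi(N_z)},\qquad N_z=\big\{z'\colon \|\log(p_{z'}/p_z)\|_\infty<n^{-2}\big\}.$$
This number is finite by compactness.

### 2.3 The penalised likelihood

For $\theta\in\Theta$, put $s_z=p_z/p_\theta$ and define an operator on $L^2(P)$ by
$$K_\theta=\int\frac{(s_z-Ps_z)^{\otimes2}}{Ps_z}\,\theta(dz),$$
where $g^{\otimes2}$ is the map $f\mapsto P[fg]\,g$.

To interpret $K_\theta$, draw $X$ from $P$ and then a label from the posterior $s_z(X)\theta(dz)$. Then $P[fK_\theta f]$ is the variance of the conditional mean of $f(X)$ given the label. Hence $0\preceq K_\theta\preceq I$. Moreover, $\operatorname{tr}K_\theta\le L$. Define
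$$\operatorname{pen}(\theta)=-\log\det\Big(I-\frac{K_\theta}{w+1}\Big),\qquad F(\theta)=P\log\frac{p_\theta}{p_{z_0}}-\frac1n\operatorname{pen}(\theta).\tag{3}$$
Both functions are weakly continuous, and
$$\frac{\operatorname{tr}K_\theta}{w+1}\le\operatorname{pen}(\theta)\le\frac{\operatorname{tr}K_\theta}{w}.\tag{4}$$
We write $\|\cdot\|_1$ for the trace norm.

**Theorem 1** *There is an absolute constant $C$ with the following property. Assume the setting of Section 2.1, with (S1) or (S2), and suppose that*
$$\nu:=\min(n,B)\ge(Ldw\log n)^C.$$
*Put $\varepsilon=\nu^{-1/80}$. With probability at least $1-n^{-2}$, the following hold for all $T\ge n\nu\Lambda$.*

*(i) $F(\bar\theta_T)\ge\max_\Theta F-\varepsilon/(nw)$.*

*(ii) All but at most $\varepsilon T$ of $\theta_0,\dots,\theta_{T-1}$ lie within total variation distance $\varepsilon$ of a measure that satisfies the inequality in (i).*

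*(iii) With $K=K_{\bar\theta_T}$,*
$$\bigg\|\frac nT\sum_{t=0}^{T-1}\Big(\frac{p_{\theta_t}}{p_{\bar\theta_T}}-1\Big)^{\otimes2}-K(w+1-K)^{-1}\bigg\|_1\le\frac\varepsilon w .$$

The proof is given in Section 4.

### 2.4 Special cases

Under (S1), let $\ell$ be the log-likelihood of the whole data set. Part (i) says that $\bar\theta_T$ maximises $\ell-B\operatorname{pen}$ up to $\varepsilon B/w$. By (4), the penalty is about $(B/w)\operatorname{tr}K_\theta$, and $\operatorname{tr}K_\theta$ acts as an effective number of parameters.

Next, let $Z$ be finite, let the $p_z$ be linearly independent probability densities, and draw the data independently from $p_{\theta^*}$ with $\theta^*$ interior. Let $\mathcal S$ map a tangent vector of the simplex to its score, and put $I_{\rm obs}=\mathcal S^*\mathcal S=I_{\rm com}-I_{\rm mis}$. Then $K_{\theta^*}=\mathcal SI_{\rm com}^{-1}\mathcal S^*$, whose non-zero eigenvalues are the fractions of observed information. Therefore
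$$K_{\theta^*}(w+1-K_{\theta^*})^{-1}=\mathcal S\,(wI_{\rm com}+I_{\rm mis})^{-1}\mathcal S^*.$$

Fix $w$ and let $n\to\infty$ under the condition of Theorem 1. Part (i) gives $\bar\theta_T\to\theta^*$. By (iii), $n$ times the empirical covariance of the $\theta_t$ then tends to $(wI_{\rm com}+I_{\rm mis})^{-1}$.

This matrix lies between $I_{\rm com}^{-1}/(w+1)$ and $I_{\rm com}^{-1}/w$. The population thus has essentially the spread of an estimate from one window *with the labels known*. It does not widen in poorly identified directions, so it should not be read as a sampling distribution.

## 3 Examples

In both examples, $Z$ is a closed rectangle, $\pi$ is uniform, $w$ is fixed, $B<\infty$ and $n\to\infty$. The time $T=T(n)\ge n\nu\Lambda$ is arbitrary.

We use the fact that a maximum likelihood estimate $\tilde\theta$ is concentrated on the maximisers over $Z$ of the gradient function $z\mapsto\sum_ip_z(x_i)/p_{\tilde\theta}(x_i)$ [13]. The tendency of maximum likelihood to choose the narrowest available components is well known [14].

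### 3.1 Cauchy mixtures

Let $p_z$ be the Cauchy density with location $\mu$ and scale $\sigma$. As in [15], we write $z=\mu+\mathrm i\sigma$. Let $Z$ lie in the open upper half-plane.

**Theorem 2** *Let $\theta^*$ be supported in the interior of $Z$, and assume that it is carried either by two points or by a vertical line. Let the observations be independent with density $p_{\theta^*}$, and let $B\ge(\log n)^{3C}$. Then every maximum likelihood estimate is concentrated on the boundary of $Z$, whereas $\bar\theta_T\to\theta^*$ weakly in probability.*

*Proof* The gradient function is harmonic and non-constant on the half-plane. The maximum principle gives the first claim.

The support of $\theta^*$ lies on a hyperbolic geodesic. Choose a Möbius map $M$ onto the unit disc that sends this geodesic to the real diameter and a support point $z_0$ to $0$. Then
$$\frac{p_z(x)}{p_{z_0}(x)}=1+2\operatorname{Re}\sum_{k\ge1}\big(M(z)\overline{M(x)}\big)^k .$$
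Since $\sup_Z|M|<1$, condition (1) holds with $L$ fixed and $d$ of order $\log n$. By Theorem 1(i) under (S2), with probability tending to one,
$$n\,\mathrm{KL}(p_{\theta^*}\|p_{\bar\theta_T})+\operatorname{pen}(\bar\theta_T)\le\operatorname{pen}(\theta^*)+\varepsilon .$$
By compactness, it suffices to show that $p_\theta=p_{\theta^*}$ and $\operatorname{pen}(\theta)\le\operatorname{pen}(\theta^*)$ together imply $\theta=\theta^*$.

Let $g$ be a polynomial in $M$ with real coefficients. Poisson's formula gives $\int g(x)p_z(x)\,dx=g(z)$. Hence $\theta(g)=\theta^*(g)$, and likewise for $g^2$. Now $(\operatorname{Re}g)^2=\operatorname{Re}(g^2)+(\operatorname{Im}g)^2$, and $g$ is real $\theta^*$-almost everywhere. For $f=\operatorname{Re}g$ we obtain
$$P[fK_\theta f]=\operatorname{Var}_\theta(\operatorname{Re}g)=P[fK_{\theta^*}f]+\theta\big((\operatorname{Im}g)^2\big).$$

These functions $f$ are the polynomials in $\operatorname{Re}M(x)$. Let $\Pi$ be the orthogonal projection onto their closure in $L^2(P)$. By the series above, this closure contains the range of $K_{\theta^*}$. Thus $\Pi K_\theta\Pi\succeq K_{\theta^*}$. Compression does not increase eigenvalues, so
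$$\operatorname{pen}(\theta)\ge-\log\det\Big(I-\frac{\Pi K_\theta\Pi}{w+1}\Big)\ge\operatorname{pen}(\theta^*)+\frac{\operatorname{tr}(\Pi K_\theta\Pi-K_{\theta^*})}{w+1}.$$
It follows that $\Pi K_\theta\Pi=K_{\theta^*}$. Taking $g=M$ shows that $M$ is real $\theta$-almost everywhere. The images of $\theta$ and $\theta^*$ under $M$ are then measures on $[-1,1]$ with equal moments, and so they coincide. □

The location-scale model is not identifiable, so no estimator can be consistent for every $\theta^*$. For general $\theta^*$, the proof shows that `windowEM` approaches the representations of $p_{\theta^*}$ with the smallest penalty.

### 3.2 Univariate Gaussian mixtures

Let $p_z$ be the Gaussian density with $z=(\mu,\sigma^2)\in Z=[-1,1]\times[1-c,1+c]$, and put $z_0=(0,1)$.

**Theorem 3** *Let $c>0$ be a sufficiently small absolute constant, let $B=n$, and let the observations be independent standard Gaussian. Then every maximum likelihood estimate is concentrated on the boundary of $Z$, whereas $\bar\theta_T$ converges weakly in probability to the point mass at $z_0$.*

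*Proof* The gradient function solves the heat equation in $(\mu,\sigma^2)$. It is positive, analytic, and tends to zero as $|\mu|\to\infty$. The strong maximum principle gives the first claim.

Let $\mathcal X=[-R,R]$ with $R^2=8\log n$. With probability tending to one, all observations lie in $\mathcal X$. Conditionally on this event, (S2) holds with $P$ the truncated Gaussian.

On the complex disc $|x|\le2R$ we have $|p_z/p_{z_0}|\le n^{32c+o(1)}$. Taylor expansion in $x/R$ therefore gives (1) with $L=n^{33c}$ and $d$ of order $\log n$. Theorem 1 applies if $33cC<1$.

The point mass at $z_0$ has zero penalty, and the truncation removes mass at most $2n^{-4}$. Hence $\mathrm{KL}(P\|p_{\bar\theta_T})\to0$ and $\operatorname{tr}K_{\bar\theta_T}\to0$ in probability.

Let $|f|\le1$ and $g(z)=\int fp_z$. Under the joint law of Section 2.3, the squared covariance of $f$ and $g$ is at most $\operatorname{tr}K_{\bar\theta_T}$. By Pinsker's inequality, this law is within total variation $o(1)$ of $\bar\theta_T(dz)\,p_z(x)\,dx$. Consequently, $\operatorname{Var}_{\bar\theta_T}(g)\to0$ and $\bar\theta_T(g)\to g(z_0)$. The choices $f=\cos$ and $f=\sin$ separate the points of $Z$, which completes the proof. □

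## 4 Convergence

In this section and in Appendix A, put $A=Ldw\log n$, and let $O(a)$ denote a quantity of norm at most $A^{c}a$ for an absolute constant $c$. Thus $L$, $d$, $w$ and $\log n$ are all $O(1)$. The constant $C$ is chosen last, so that every term of the form $O(\nu^{-a})$, $a>0$, that occurs is small.

We write $\|\cdot\|$ for the norm of $L^2(P)$, and $|\cdot|$ for the Euclidean norm of a vector or matrix. Put
$$\tau=\lfloor\nu^{1/3}\rfloor,\qquad\eta=\tau^{-1/12},\qquad\text{so that}\quad\tau/\sqrt n\le\eta^6 .$$

We use two standard facts about self-adjoint operators. The $\ell^1$ distance between ordered eigenvalues is at most the distance in trace norm. The function $\operatorname{tr}\varphi(\cdot)$ is convex whenever $\varphi$ is convex.

### 4.1 A convex form of the criterion

Let $\hat\theta$ maximise $F$, and let $\rho=\int\pi(\cdot\,|N_z)\,\hat\theta(dz)$. Both measures are non-random. Define
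$$r_z=\frac{p_z}{p_\rho},\qquad\delta(z)=1-Pr_z,\qquad v_\theta=\frac{p_\theta}{p_\rho}-1,$$
$$\Delta(\theta)=-P\log(1+v_\theta),\qquad h(\theta)^2=\|v_\theta\|^2+\theta(|\delta|)+\frac1n .$$

The penalty is $O(1)$-Lipschitz in total variation. Compare $\hat\theta$ with $\hat\theta+s(\theta'-\hat\theta)$ as $s\to0$. Taking $s>0$ and $\theta'$ a point mass gives $P[p_z/p_{\hat\theta}]\le1+O(1/n)$ for all $z$. Taking $s<0$ and $\theta'$ equal to $\hat\theta$ conditioned on a shrinking neighbourhood gives $P[p_z/p_{\hat\theta}]\ge1-O(1/n)$ on the support of $\hat\theta$.

Passing from $\hat\theta$ to $\rho$ changes each component by a factor $1+O(n^{-2})$. Hence
$$\delta\ge-O(1/n)\ \text{ on }Z,\qquad\delta=O(1/n)\ \ \rho\text{-a.e.},\qquad F(\rho)=F(\hat\theta)+O(n^{-2}).\tag{5}$$

We next introduce coordinates. Let $\tilde\gamma$ be $\gamma p_{z_0}/p_\rho$ minus its mean under $P$, and let $S=(P[\tilde\gamma\tilde\gamma^\top]+I/n)^{1/2}$. The ridge $I/n$ removes any need for a bound on condition numbers. Put
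$$u=S^{-1}\tilde\gamma,\qquad\beta(z)=S\big(\alpha(z)-\rho(\alpha)\big),\qquad y_\theta=\theta(\beta),\qquad H_\theta=\theta(\beta\beta^\top).$$
Define $\iota\colon\mathbb R^d\to L^2(P)$ by $\iota y=y^\top u$, and put $\Sigma=\iota^*\iota=I-S^{-2}/n$. Then $u=O(\sqrt n)$, $\beta=O(1)$ and $\rho(\beta)=0$. Moreover, uniformly in the arguments,
$$r_z-Pr_z=\iota\beta(z)+O(n^{-2}),\quad(I-\Sigma)\beta(z)=O(n^{-1/2}),\quad\beta(z)^\top(I-\Sigma)\beta(z')=O(1/n).\tag{6}$$

Write $h=h(\theta)$. Since $Pv_\theta=-\theta(\delta)$, we obtain $v_\theta=\iota y_\theta+O(h^2)$ and $y_\theta=O(h)$. Expanding $1/(1+v_\theta)$ gives
$$D_\theta(z):=P[p_z/p_\theta]-1=-\delta(z)-\beta(z)^\top y_\theta+O(h^2).\tag{7}$$

Let $\varphi(\kappa)=-\log(1-\kappa/(w+1))$ on $[0,3/2]$, continued by its second-order Taylor polynomial at $3/2$. For a constant $c_0$, define the convex function
$$E(\theta)=\Delta(\theta)+\frac1n\big(\operatorname{tr}\varphi(H_\theta)-\operatorname{tr}\varphi(H_\rho)\big)+c_0n^{-3/2}.$$

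**Lemma 4** *There is $c_0=O(1)$ such that, for all $\theta\in\Theta$:*

*(a) $\|K_\theta-\iota H_\theta\iota^*\|_1=O(h)$, and the eigenvalues of $H_\theta$ are at most $1+O(h)$;*

*(b) $0\le F(\hat\theta)-F(\theta)\le2E(\theta)$ and $h^2=O(E(\theta)+1/n)$;*

*(c) $\|v_\theta\|^2+|H_\theta-H_\rho|^2/n=O(E(\theta))$.*

*Proof* We have $\|s_z-r_z\|=O(h)$ and $Ps_z=1-\delta(z)+O(h)$, and also $Ps_z\ge1/L$. With (6), this gives the first part of (a). The non-zero eigenvalues of $\iota H_\theta\iota^*$ are those of $\Sigma^{1/2}H_\theta\Sigma^{1/2}=H_\theta+O(n^{-1/2})$. This gives the second part, and shows that $\operatorname{tr}\varphi(H_\theta)=\operatorname{pen}(\theta)+O(h)$.

Put $g=F(\hat\theta)-F(\theta)\geq 0$. Then
$$\Delta(\theta)=\theta(\delta)+P[v_\theta-\log(1+v_\theta)]=g+O(1/n),$$
so (5) yields $h^2=O(g+1/n)$. It follows that
$$|E(\theta)-c_0n^{-3/2}-g|=O(h/n)\le g/2+O(n^{-3/2}).$$
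Choose $c_0$ so that $2E(\theta)\ge g+c_0n^{-3/2}$ for all $\theta$. This proves (b), and shows that $E(\rho)\le2E(\theta)$.

Finally, $-\log(1+v)$ has second derivative at least $L^{-2}$ on the relevant range, and $\varphi''\ge(w+1)^{-2}$. Hence
$$0\le E\Big(\frac{\theta+\rho}2\Big)\le\frac{E(\theta)+E(\rho)}2-\frac{\|v_\theta\|^2}{8L^2}-\frac{|H_\theta-H_\rho|^2}{8n(w+1)^2},$$
which proves (c). □

### 4.2 Regular stretches

Divide the times $t\ge1$ into consecutive *stretches* of length $\tau$. For an interval $J$, let $\langle\cdot\rangle_J$ be the average over $t\in J$, and let $\oplus$ be cyclic addition within $J$. Put $\zeta_t=P_tu$ and $q(v)=v^2/(1+v)$.

Let $\mathcal F$ consist of the coordinates of $u$ and of all functions
$$r_zv_\theta/(1+v_\theta),\qquad q(v_\theta)-q(v_{\theta'}),\qquad z\in Z,\quad\theta,\theta'\in\Theta .$$

**Lemma 5** *With probability at least $1-n^{-4}$, a given stretch has the following two properties. For every subinterval $J$ and every $g\in\mathcal F$,*
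$$\langle(P_t-P)g\rangle_J=O\Big(\frac{\|g\|}{\sqrt{n|J|}}+\frac{\|g\|_\infty}{n|J|}+n^{-2}\Big).\tag{8}$$
*For every subinterval with $|J|\ge\tau/2$ and every $0\le s<|J|$,*
$$\langle\zeta_t\zeta_{t\oplus s}^\top\rangle_J=1_{\{s=0\}}\Sigma/n+O(\eta^6/n).\tag{9}$$

The proof is in Appendix A. A stretch with these properties is called *regular*.

Under both sampling schemes, the indicators of irregularity form a stationary sequence. By the maximal ergodic inequality, with probability at least $1-n^{-2}$,
$$\text{for every }k,\text{ at most }kn^{-2}\text{ of the first }k\text{ stretches are irregular.}\tag{10}$$
From here on, the argument is deterministic.

### 4.3 A Lyapunov function

Let $h_t$, $v_t$, $y_t$ and $D_t$ be the values of $h(\theta)$, $v_\theta$, $y_\theta$ and $D_\theta$ at $\theta=\theta_{t-1}$. Put
$$\xi_t=\zeta_t-y_t,\qquad X_t(z)=P_t[p_z/p_{\theta_{t-1}}]-1.$$
On a regular stretch, (8) gives $\zeta_t=O(n^{-1/2})$. Together with (6) and (7), it also gives
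$$X_t=D_t+\beta^\top\zeta_t+O(h_tn^{-1/2})=-\delta+\beta^\top\xi_t+O(h_t^2).\tag{11}$$

Let $\lambda_t=\log(d\psi_t/d\pi)$ and define
$$V_t=\sum_{j=0}^{w-1}\Big(1-\frac jw\Big)\mathrm{KL}(\rho\|\psi_{t-j}).$$
Then $V_t\ge0$ and $V_0\le w\Lambda$. By (2),
$$V_{t-1}-V_t=\rho\Big(\lambda_t-\frac1w\sum_{j=1}^w\lambda_{t-j}\Big)=\rho\big(\log(1+X_t)\big)+\rho(G_t),\tag{12}$$
where
$$G_t=\log\Big(\frac1w\sum_{j=1}^we^{\lambda_{t-j}}\Big)-\frac1w\sum_{j=1}^w\lambda_{t-j}\ge0 .$$

**Lemma 6** *For all $\theta\in\Theta$,*
$$\rho\big(\log(1+D_\theta)\big)\ge\Delta(\theta)-O(h(\theta)/n).\tag{13}$$
*There is $c_1=O(1)$, $c_1\geq1$, such that on regular stretches*
$$V_{t-1}-V_t\ge E(\theta_{t-1})/2-c_1/n.\tag{14}$$
*On irregular stretches, (14) holds with $c_1$ in place of $c_1/n$.*

*Proof* Inequality (13) is an approximate form of one in [5]. Put $a(z)=Pr_z$. Jensen's inequality gives
$$a\log\frac{1+D_\theta}{a}\ge-P[r_z\log(1+v_\theta)].$$
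Integrate with respect to $\rho$. The right side becomes $\Delta(\theta)$, and $\rho(a\log a)\ge0$ because $\rho(a)=1$. Moreover, $a=1+O(1/n)$ and $D_\theta=O(h)$ hold $\rho$-almost everywhere. This proves (13).

On a regular stretch, (11) gives $X_t-D_t=O(n^{-1/2})$ and $\rho(X_t-D_t)=O(h_tn^{-1/2})$. Both $X_t$ and $D_t$ are $O(h_t)$ almost everywhere under $\rho$. Therefore
$$\rho(\log(1+X_t))=\rho(\log(1+D_t))+O(h_tn^{-1/2})\ge E(\theta_{t-1})-O(h_tn^{-1/2}).$$
Now (12) and Lemma 4(b) give (14). The last claim holds because $1+X_t\ge1/L$ and $E=O(1)$. □

The error in (14) is as large as the penalty. The next two subsections compute this term.

### 4.4 The window as a filter

For $0<|\omega|\le\pi$, define
$$W=\frac1w\sum_{j=1}^we^{-\mathrm ij\omega},\qquad U=\frac{1-W}{1-e^{-\mathrm i\omega}}=\sum_{j=0}^{w-1}\Big(1-\frac jw\Big)e^{-\mathrm ij\omega},$$
$$Q=-\operatorname{Re}\frac W{1-W}=\frac12-\frac{1-|W|^2}{2|1-W|^2},\qquad R_\kappa=\frac{1-W}{1-W+\kappa W}.$$

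**Lemma 7** *We have $|U|\ge1/2$, $|1-W|\ge|\omega|/\pi$ and $Q=O(1)$. For $0\le\kappa\le3/2$, we have $|R_\kappa|\le4$ and*
$$\frac1{2\pi}\int_{-\pi}^{\pi} Q|R_\kappa|^2\,d\omega=\frac1{w+1-\kappa},\qquad\frac1{2\pi}\int_{-\pi}^{\pi}|1-R_\kappa|^2\,d\omega=\frac\kappa{w+1-\kappa}.$$

*Proof* The function $2\operatorname{Re}U-1$ is the Fejér kernel, which is non-negative. This gives the first two bounds. The third follows from
$$1-|W|^2=\frac1{w^2}\sum_{1\le j<k\le w}|e^{-\mathrm ij\omega}-e^{-\mathrm ik\omega}|^2\le w^2\omega^2.\tag{15}$$
Put $a=1-\kappa$. If $a\ge0$, then $|1-W|\le|1-aW|+1-a\le2|1-aW|$. If $a<0$, then $|1-aW|\ge1/2$. In both cases, $|R_\kappa|\le4$.

Let $Y_k$ be a sum of $k$ independent uniform variables on $\{1,\dots,w\}$. Since $\overline W=e^{\mathrm i(w+1)\omega}W$, the mean of $W^{k-j}\overline W{}^{\,j}$ over $\omega$ is $\Pr(Y_k=j(w+1))$. Summing over $1\le j<k$ gives the probability that $w+1$ divides $Y_k$.

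Modulo $w+1$, the sequence $Y_k$ is simple random walk on the complete graph. That probability is therefore $(1+w(-1/w)^k)/(w+1)$. For $|a|<1$, it follows that
$$\frac1{2\pi}\int\frac{|W|^2}{|1-aW|^2}\,d\omega=\sum_{k\ge2}a^{k-2}\,\frac{1+w(-1/w)^k}{w+1}=\frac1{(1-a)(w+a)}.$$
As $1-R_\kappa=\kappa W/(1-aW)$, this is the second identity.

The function $W/(1-aW)$ has mean zero. Hence the mean of $\operatorname{Re}W/|1-aW|^2$ is $a$ times the last display. The first identity now follows from
$$Q|R_\kappa|^2=\frac{|W|^2-\operatorname{Re}W}{|1-aW|^2}.$$
Dominated convergence covers $\kappa=0$. □

### 4.5 The drift on a good stretch

Call a stretch *good* if it is regular and the average of $E(\theta_{t-1})$ over it is at most $4c_1/n$.

**Lemma 8** *Every good stretch contains an interval $J$ of length at least $\tau-3\sqrt\tau$ with the following properties. Write $\langle\cdot\rangle=\langle\cdot\rangle_J$ and $\vartheta=\langle\theta_{t-1}\rangle$. There is $\Omega\ge0$ such that*

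*(a) $\|\theta_{t-1}-\vartheta\|_{TV}=O(\eta^6)$ for $t\in J$;*

*(b) $\langle V_{t-1}-V_t\rangle\ge E(\vartheta)+\Omega/4-O(\eta/n)$;*

*(c) $\big\|n\langle v_t^{\otimes2}\rangle-\iota H_\rho(w+1-H_\rho)^{-1}\iota^*\big\|_1=O\big(\eta+\sqrt{n(E(\vartheta)+\Omega)}\,\big)$.*

*Proof* **Step 1: Choice of $J$.** By Lemma 4(b), the sum of $h_t^2$ over the stretch is $O(\tau/n)$.

Let $o_t$ be the larger of two numbers: the total variation diameter of $\{\psi_{t-w+1},\dots,\psi_t\}$, and the $\rho$-essential supremum of $\max_{0\le j,k<w}|\lambda_{t-j}-\lambda_{t-k}|$. The densities of $\psi_t$ and $\theta_t$ with respect to $\theta_{t-1}$ lie in $[1/(Lw),2L]$. Hence $o_t=O(1)$ at all times.

By (11), $\|\psi_s-\theta_{s-1}\|_{TV}=O(h_s)$, and $X_s=O(h_s)$ almost everywhere under $\rho$. By induction, each of $\psi_{t+1},\dots,\psi_{t+w}$ is close to a convex combination of $\psi_{t-w+1},\dots,\psi_t$ that gives weight at least $1/w$ to $\psi_t$. The error is $O(\max_{t<s\le t+w}h_s)$, both in total variation and, $\rho$-almost everywhere, in log-density.

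Such combinations have diameter at most $(1-1/w)o_t$. Their log-densities differ by at most
$$\log\big(1+(1-1/w)(e^{o_t}-1)\big)\le o_t-\frac{o_t}{w(1+o_t)}.$$
Thus, for an absolute constant $c$,
$$o_{t+w}\le(1-A^{-c})\,o_t+O\Big(\max_{t<s\le t+w}h_s\Big).$$

Put $k_t=h_t+o_{t-1}$. Discard the first $O(1)$ times of the stretch, after which the initial value contributes at most $n^{-1/2}$ to $o_t$. Summing the geometric series gives $\sum k_t^2=O(\tau/n)$ over the remaining times. In particular, $k_t=O(\eta^6)$ there.

Each of $y_t$, $\xi_t$ and $\|\theta_t-\theta_{t-1}\|_{TV}$ is $O(k_t)$. So is $\lambda'_t:=\lambda_t-\lambda_{t-1}$, almost everywhere under $\rho$. By the Cauchy–Schwarz inequality, the total movement of $\theta_t$ over the remaining times is $O(\tau/\sqrt n)=O(\eta^6)$.

By the pigeonhole principle, we can choose $J=(t_0,t_1]$ of the required length, with $t_0-w$ after the discarded times, such that
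$$k_t=O(\tau^{1/4}n^{-1/2})\qquad\text{for }t\in(t_0-w,t_0]\cup(t_1-w,t_1].\tag{16}$$
This proves (a). By convexity, $h(\vartheta)^2=O(1/n)$. Lemma 4(a) then shows that $H:=H_\vartheta$ and $H_\rho$ have eigenvalues in $[0,3/2]$.

**Step 2: Linear equations.** For a sequence $a_t$ on $J$, put $\hat a(\omega)=\langle a_te^{-\mathrm i\omega t}\rangle$, where $\omega\in(-\pi,\pi]$ runs over the multiples of $2\pi/|J|$. Then $\sum_\omega|\hat a|^2=\langle|a_t|^2\rangle$.

Write $\hat a\simeq\hat b$ if the difference has $\ell^2$ norm $O(\eta^3n^{-1/2})$. By (16), replacing a lag of at most $w$ by the cyclic lag changes a sequence of size $O(k_t)$ only by such an error.

By (2) and (11),
$$y_t=\frac1w\sum_{j=1}^w\psi_{t-j}(\beta),\qquad\psi_s(\beta)=y_s+H_{\theta_{s-1}}\xi_s+O(h_s^2)=y_s+H\xi_s+O(\eta^6h_s).$$
Also, $\rho$-almost everywhere,
$$\sum_{j=0}^{w-1}\Big(1-\frac jw\Big)\lambda'_{t-j}=\log(1+X_t)+G_t=\beta^\top\xi_t+O(k_t^2).$$
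Consequently,
$$(1-W)\hat y\simeq WH\hat\xi,\qquad U\widehat{\lambda'}\simeq\beta^\top\hat\xi.\tag{17}$$

Call $\omega$ *high* if $|\omega|\ge\eta^2$, and *low* otherwise. Put $R=(1-W)(1-W+WH)^{-1}$. On the high frequencies, (17), Lemma 7 and $\xi_t=\zeta_t-y_t$ give
$$\hat y=\frac W{1-W}H\hat\xi,\qquad\hat\xi=R\hat\zeta,\qquad\hat y=(I-R)\hat\zeta,\tag{18}$$
each up to an error of $\ell^2$ norm $O(\eta n^{-1/2})$.

**Step 3: The noise.** Let $\Xi(\omega)$ be a matrix function whose supremum and total variation are $O(\eta^{-2})$. We claim that
$$\sum_\omega\hat\zeta^*\Xi\hat\zeta=\frac1{2\pi n}\int\operatorname{tr}(\Xi\Sigma)\,d\omega+O(\eta^4/n).\tag{19}$$
Indeed,
$$\hat\zeta\hat\zeta^*=\frac1{|J|}\sum_se^{\mathrm i\omega s}\langle\zeta_t\zeta_{t\oplus s}^\top\rangle .$$
Summation by parts gives $|J|^{-1}\sum_\omega\Xi e^{\mathrm i\omega s}=O(\eta^{-2}/|s|)$ for $1\le|s|\le|J|/2$. For $s=0$, this Riemann sum differs from the mean of $\Xi$ by $O(\eta^{-2}/\tau)$. Now (9) and $\log\tau=O(1)$ prove (19). The argument is deterministic, so $\Xi$ may depend on the data.

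We apply (19) to functions built from $Q$, $R$ and the indicators of the low and high frequencies. These are admissible, because $Q$ and $R$ are $O(1)$ with derivatives $O(\omega^{-2})$.

On the high frequencies we may replace $\Sigma$ by $I$ in the resulting integrals. To see this, note that $I-R=W(1-W+WH)^{-1}H$. By (6), both $(I-R)(I-\Sigma)$ and $\beta^\top R(I-\Sigma)$ are then $O(\eta^{-2}n^{-1/2})$. Extending the integrals to all frequencies costs $O(\eta^2/n)$.

Applying Lemma 7 in an eigenbasis of $H$ now gives
$$\sum_{\rm low}|\hat\zeta|^2=O(\eta^2/n),\tag{20}$$
$$\sum_{\rm high}Q\,|\beta^\top R\hat\zeta|^2=\frac1n\beta^\top(w+1-H)^{-1}\beta+O(\eta/n)\quad\text{uniformly on }Z,\tag{21}$$
$$\sum_{\rm high}(I-R)\hat\zeta\hat\zeta^*(I-R)^*=\frac1nH(w+1-H)^{-1}+O(\eta/n).\tag{22}$$

**Step 4: The drift.** In this step, $\approx$ means equality up to $O(\eta/n)$. Cubic terms may be dropped, since $\langle k_t^3\rangle=O(\eta^6/n)$.

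We have exactly $\rho(X_t)=-P_tv_t+P_tq(v_t)$. By (6), $P_tv_t=Pv_t+y_t^\top\zeta_t+O(n^{-2})$.

Apply (8) to $q(v_\vartheta)$ on $J$, and to $q(v_t)-q(v_\vartheta)$ on single blocks. The latter function has supremum $O(\eta^6)$ and $L^2$ norm $O(\eta^6h_t)$. It follows that $\langle(P_t-P)q(v_t)\rangle\approx0$.

The derivative of $q(v)-v^2$ is $O(v^2)$. Using (a) and (6), we obtain
$$\langle Pq(v_t)\rangle\approx Pq(v_\vartheta)+\langle\|v_t-v_\vartheta\|^2\rangle\approx Pq(v_\vartheta)+\sum_{\omega\ne0}|\hat y|^2 .$$
Also, $\rho(D_\vartheta)=-Pv_\vartheta+Pq(v_\vartheta)$. Expanding the logarithm with (11) therefore gives
$$\langle\rho(\log(1+X_t))\rangle\approx\rho(D_\vartheta)+\sum_{\omega\ne0}|\hat y|^2-\sum_\omega\operatorname{Re}\hat y^*\hat\zeta-\frac12\sum_\omega\hat\xi^*H_\rho\hat\xi.\tag{23}$$

By (20) and the Cauchy–Schwarz inequality, we may set $\hat\zeta=0$ at the low frequencies. We treat the three frequency ranges in turn.

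At $\omega=0$ we have $\hat y=y_\vartheta$. By (7) and (13), the contribution, including $\rho(D_\vartheta)$, is
$$\rho(D_\vartheta)-\tfrac12y_\vartheta^\top H_\rho y_\vartheta\approx\rho(\log(1+D_\vartheta))\ge\Delta(\vartheta)-O(n^{-3/2}).$$

The other low frequencies contribute $\sum\hat y^*(I-H_\rho/2)\hat y\ge\Omega/4$, where
$$\Omega=\sum_{{\rm low},\ \omega\ne0}|\hat y|^2 .$$

At the high frequencies, $|\hat y|^2-\operatorname{Re}\hat y^*\hat\zeta=-\operatorname{Re}\hat y^*\hat\xi$. By (18), their contribution is
$$\approx\sum_{\rm high}\Big(Q\,\hat\xi^*H\hat\xi-\tfrac12\hat\xi^*H_\rho\hat\xi\Big).\tag{24}$$

It remains to add the last term of (12). Almost everywhere under $\rho$, Taylor's formula gives
$$G_t=\frac1{2w^2}\sum_{1\le j<l\le w}(\lambda_{t-j}-\lambda_{t-l})^2+O(k_t^3).$$
Write each difference as a sum of increments $\lambda'$, and apply Parseval's identity. The low frequencies contribute non-negative terms, which we discard. By (15), (17) and $|U|\ge1/2$,
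$$\langle\rho(G_t)\rangle\ge\sum_{\rm high}\Big(\frac12-Q\Big)\hat\xi^*H_\rho\hat\xi-O(\eta/n).\tag{25}$$

The sums in (24) and (25) add up to $\sum_{\rm high}Q\,\hat\xi^*(H-H_\rho)\hat\xi$. Substitute $\hat\xi=R\hat\zeta$ from (18), and integrate (21) against $\vartheta-\rho$. The result is
$$\approx\frac1n\operatorname{tr}\big[(H-H_\rho)\varphi'(H)\big]\ge\frac1n\big(\operatorname{tr}\varphi(H)-\operatorname{tr}\varphi(H_\rho)\big),$$
where the inequality is convexity. Collecting the contributions proves (b).

**Step 5: The covariance.** We have
$$v_t=v_\vartheta+\iota(y_t-y_\vartheta)+O(h_t^2),$$
and $\|v_\vartheta\|^2=O(E(\vartheta))$ by Lemma 4(c). The low-frequency part of $y_t-y_\vartheta$ has mean square $\Omega$. By (18) and (22), its high-frequency part has second moment matrix $n^{-1}H(w+1-H)^{-1}+O(\eta/n)$.

Finally, $|H-H_\rho|^2=O(nE(\vartheta))$ by Lemma 4(c). Since $nE(\vartheta)$ and $n\Omega$ are $O(1)$, the Cauchy–Schwarz inequality gives (c). □

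### 4.6 Proof of Theorem 1

Assume (10), and let $T\ge n\nu\Lambda$. From each good stretch contained in $[1,T]$, take the interval $J$ of Lemma 8, with its $\vartheta_J$ and $\Omega_J$. Let $\mathcal R$ be the set of remaining times in $[1,T]$. We apply Lemma 6 to the three parts of $\mathcal R$.

- The irregular stretches contain $O(T/n^2)$ times, so their error terms sum to $O(T/n^2)$.
- The margins of good stretches, and a regular incomplete last stretch, contain $O(\eta T)$ times. Their error terms sum to $O(\eta T/n)$.
- On a complete regular stretch that is not good, $\sum E(\theta_{t-1})>4c_1\tau/n$. By (14), $V$ decreases there by at least $\frac14\sum E(\theta_{t-1})$.

Add these inequalities to those of Lemma 8(b). Since $V_0-V_T\le w\Lambda=O(\eta T/n)$, we obtain
$$\sum_J|J|\big(E(\vartheta_J)+\Omega_J\big)+\sum_{t\in\mathcal R}E(\theta_{t-1})=O(\eta T/n).\tag{26}$$
This also bounds the number of stretches of the third kind, so $|\mathcal R|=O(\eta T)$.

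Convexity and (26) give $E(\bar\theta_T)=O(\eta/n)$. As $\eta=O(\nu^{-1/36})$, part (i) follows from Lemma 4(b) when $C$ is large.

By (26), the intervals with $2E(\vartheta_J)>\varepsilon/(nw)$ cover $O(\eta T/\varepsilon)$ times. Together with $\mathcal R$, these are at most $\varepsilon T$ times, because $1/36>2/80$. Part (ii) follows from Lemmas 4(b) and 8(a).

For (iii), use Lemma 8(c) on the intervals $J$, and $\|v_t\|^2=O(E(\theta_{t-1}))$ on $\mathcal R$. By (26) and the Cauchy–Schwarz inequality,
$$\Big\|\frac nT\sum_{t=1}^Tv_t^{\otimes2}-\iota H_\rho(w+1-H_\rho)^{-1}\iota^*\Big\|_1=O(\sqrt\eta).$$
Lemma 4(c) gives $\|v_{\bar\theta_T}\|=O(\sqrt{\eta/n})$ and $H_{\bar\theta_T}=H_\rho+O(\sqrt\eta)$.

The first of these bounds lets us replace $v_t$ by $p_{\theta_{t-1}}/p_{\bar\theta_T}-1$, since the difference is pointwise $O(|v_{\bar\theta_T}|)$. The second, with Lemma 4(a), gives $\|K-\iota H_\rho\iota^*\|_1=O(\sqrt\eta)$. Finally,
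$$\iota H_\rho\iota^*(w+1-\iota H_\rho\iota^*)^{-1}=\iota H_\rho(w+1-\Sigma H_\rho)^{-1}\iota^*,$$
and $\Sigma H_\rho=H_\rho+O(n^{-1/2})$. The left side of (iii) is therefore $O(\nu^{-1/72})$, which is at most $\varepsilon/w$ for large $C$. □

## Appendix A Proof of Lemma 5

Bernstein's inequality states that the mean of $g$ over $k$ independent draws from $P$ differs from $Pg$ by at most
$$\|g\|\sqrt{2s/k}+2\|g\|_\infty s/k,$$
with probability at least $1-2e^{-s}$. It also holds for sampling without replacement, by the comparison of moment generating functions in [8, Theorem 4]. The blocks in a stretch are distinct, because $\tau\le B$.

By (1), the vectors $\alpha(z)$ and $\theta(\alpha)$ in $[-L,L]^d$ determine $r_z$ and $v_\theta$ up to $O(n^{-2})$. Hence $\mathcal F$ has a net of radius $O(n^{-2})$ in the supremum norm, and the logarithm of its size is $O(1)$. A union bound over the net and the subintervals proves (8) outside an event of probability $n^{-4}/2$.

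For (9), we measure random quantities in $L^m$, where $m$ is a large multiple of $\log n$. We have $P|u|^2\le d$ and $|u|^2=O(n)$. Bernstein's inequality then gives $\zeta_t=O(n^{-1/2})$ and $P_t|u|^2=O(1)$ in $L^{2m}$.

Condition on the $k<\tau$ blocks of the stretch that precede $t$. Under (S2), the conditional mean of $\zeta_t$ is zero and its conditional second moment is $\Sigma/n$.

Under (S1), block $t$ is a sample without replacement from the unused observations. Their empirical distribution is
$$P+\frac1{B-k}\sum_s(P-P_s),$$
where the sum runs over the $k$ preceding blocks. The finite population correction to the covariance is $1+O(1/B)$. Thus the conditional mean of $\zeta_t$ is $O(\tau B^{-1}n^{-1/2})$ in $L^{2m}$, and its conditional second moment is $(\Sigma+O(\tau/B))/n$ in $L^m$. Note that $\tau/B\le\tau^{-2}$.

Group the products $\zeta_t\zeta_{t\oplus s}^\top$, $t\in J$, by the later of their two indices. Each group has at most two terms. Subtracting conditional means leaves martingale differences $d_t$ of size $O(1/n)$ in $L^m$.

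Burkholder's inequality [3] bounds $\|\sum d_t\|_{L^m}$, entry by entry, by an absolute multiple of $m(\sum\|d_t\|_{L^m}^2)^{1/2}$. The error in (9) is therefore $O(\tau^{-1/2}/n)$ in $L^m$. Markov's inequality and a union bound over at most $\tau^3$ pairs $(J,s)$ prove (9) outside an event of probability $n^{-4}/2$. □
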